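# Coordinating Multiple Double Integrator Robots without Stopping Assumptions: Convex Formulations and Their Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies minimum time coordination of double integrator robots that move from rest to rest along specified paths or on a roadmap, where two robots may not occupy a shared collision zone together. Peng and Akella obtained global optima from convex mixed integer programs by assuming that each robot is slow enough to stop within every collision-free segment. With $m$ collision zones, this assumption can lengthen the schedule by a factor $\Omega(\sqrt m)$. We remove it. For every instance and every $0<\epsilon\le 1/2$, we give a mixed integer second-order cone program, of size polynomial in the input and $\log(1/\epsilon)$, whose optimum yields an exactly feasible schedule within a factor $1+\epsilon$ of the unrestricted global minimum. If every segment leading from a zone exit to a zone entry has length at least $V^2/a$, for speed bound $V$ and acceleration bound $a$, the program is exact and needs no additional binary variables.**

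**We then fix the passing order and take the zone intervals as the input. For robots with individual acceleration bounds, lowering the threshold $V^2/a$ by any constant factor makes this problem NP-hard. With no restriction on segment lengths, it is NP-hard to approximate within $2^{(\log m)^{1-\gamma}}$ for every $\gamma>0$, even for identical robots.**

## I. INTRODUCTION

This paper addresses the global minimum time coordination of robots with bounded speed and acceleration on given paths. One must decide which robot goes first at each collision zone, and find velocity profiles that respect these decisions. The second task is nonconvex, because a fast robot can spend only a limited time on a short segment.

Peng and Akella [1] proved that the minimum traversal time of a segment is convex in its endpoint speeds. They obtained global optima under either of two hypotheses (Theorems 6.7 and 6.9 of [1]):

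- Each robot can stop within every segment.
- Each robot can stop within every collision-free segment, and collision and collision-free segments alternate.

The stopping conditions are imposed as constraints, so the resulting schedule is optimal only among those that obey them. Example 6.3 shows that it can be far from the true optimum.

We present a convex mixed integer formulation that needs neither hypothesis. Its solutions satisfy the continuous dynamics and the collision constraints exactly, and its optimum is within a factor $1+\epsilon$ of the true one (Theorem 6.1). Additional binary variables are needed only on certain short *critical* segments. A critical segment of length $S$ receives $\frac12\log_2\frac{V^2}{aS\epsilon}+O(1)$ of them. When there are no critical segments, the formulation is exact.

We also show that these features are necessary. For $S\le V^2/(4a)$, a segment has no exact mixed integer convex description, and no description of the same accuracy saves more than seven integer variables (Proposition 5.2). Unless P = NP, the ordering variables alone cannot give polynomial-time subproblems and a constant approximation factor (Theorem 8.3). The length threshold for exactness is sharp in the sense of Theorem 8.2.

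Section II discusses earlier work, and Section III defines the problem. Section IV gives the formulation, Section V analyzes its segment constraints, and Section VI proves the global guarantee. Section VII treats roadmaps, and Section VIII contains the hardness results.

## II. RELATED WORK

*Multiple Robot Coordination:* The closest work is [1], together with the linear formulations of [2], which bound the optimum from both sides. Altché, Qian, and de La Fortelle [3] discretize time. Their model also permits one robot to follow another inside a zone, and its error vanishes with the time step. It has binary variables for every time step, whereas our model grows only logarithmically with the accuracy. Coordination with a free passing order is known to be NP-hard [4].

*Fixed Passing Orders:* Without acceleration bounds, a given order can be scheduled in polynomial time [5]. With acceleration bounds, Zhang et al. [6] use mixed integer programming with Bernstein polynomials, and Yan, Smith, and Li [7] give a complete iterative planner. We know of no earlier hardness result for a fixed order.

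*Convex Approximation:* Several of our tools are established. Murgovski, de Campos, and Sjöberg [8] and Marcucci et al. [9] replace nonconvex acceleration constraints by tangents at a reference motion, without a global guarantee. Slowing a trajectory by $1+\epsilon$ to create slack is an idea of Donald et al. [10]. Products with binary variables are linearized as in Glover [11], and formulations of logarithmic size for quadratic terms appear in [12]. Our lower bound on integer variables applies the midpoint lemma of Lubin, Vielma, and Zadik [13].

## III. COORDINATION PROBLEM REVIEW

We use the collision zone model of [1], [2]. Robot $\mathcal A_i$, $i=1,\dots,n$, follows a path of length $L_i$. It leaves from rest at a nonnegative time and ends at rest. Its speed lies in $[0,V_i]$ and its acceleration in $[-a_i,a_i]$. Each of the $m$ *collision zones* is a pair of intervals of positive length on two different paths. Intervals of different zones may overlap. The input consists of these data, given as rational numbers. We omit the robot index when possible.

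The ends of a path and of its intervals are its *marked points* $0=s_0<\dots<s_K=L$. They divide the path into *segments*. The start and the left endpoints of intervals are *entries*. The goal and the right endpoints are *exits*. A point may be both.

A *schedule* gives each robot a motion and times $0\le t_0<\dots<t_K$ at which it is at its marked points. In each zone, the exit time of one robot must be at most the entry time of the other. These choices form the *order* $\delta$ of the schedule. Let $C^*$ be the minimum of the completion time $C_{max}=\max_i t_{iK_i}$, and let $C^*(\delta)$ be the minimum for a given order.

Define
$$H=2\sum_{\text{all segments}}(S/V+V/a),$$
where $S$ is the segment length. A segment can be crossed from rest to rest in any time at least $S/V+V/a$. If an order admits a schedule, its precedence graph has no cycle containing a segment. Stopping at all marked points and using longest path times therefore gives $C^*(\delta)\le H/2$.

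### A. A Single Robot on a Segment

Let $\mathcal F$ be the set of triples $(v,v',\tau)$ such that the robot can cross a segment of length $S$ in time $\tau$, with initial speed $v$ and final speed $v'$. A *profile* is an $a$-Lipschitz function from $[0,\tau]$ to $[0,V]$, and the distance it covers is its integral. The next lemma rewrites the classical extremal motions (see [2], [3]) in the form we need.

*Lemma 3.1:* Let $v,v'\in[0,V]$. A profile of duration $\tau$ from $v$ to $v'$ covering at least $S$ exists if and only if
$$|v-v'|\le a\tau, \tag{1}$$
$$2au\tau\ge 2aS+(u-v)^2+(u-v')^2\quad\text{for some }u\in[0,V]. \tag{2}$$
Moreover, $(v,v',\tau)\in\mathcal F$ if and only if (1) and (2) hold together with at least one of
$$v^2+v'^2\le 2aS, \tag{3}$$
$$a\tau\le v+v'\quad\text{and}\quad \frac{(v+v')\tau}{2}+\frac{(v-v')^2}{4a}-\frac{a\tau^2}{4}\le S. \tag{4}$$
If $a\tau\ge v+v'$, then (4) implies (3).

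*Proof:* A profile from $v$ to $v'$ exists exactly when (1) holds. The largest one is $\min\{V,v+at,v'+a(\tau-t)\}$, with peak $u^*=\min\{V,(v+v'+a\tau)/2\}$. Its integral is the value at $u^*$ of
$$u\tau-\frac{(u-v)^2+(u-v')^2}{2a}.$$
This concave function of $u$ is maximized over $[0,V]$ at $u^*$, which gives (2).

The smallest profile is $\max\{0,v-at,v'-a(\tau-t)\}$, with integral
$$\frac{v^2+v'^2}{2a}-\frac{\max\{0,v+v'-a\tau\}^2}{4a}.$$
This equals $(v^2+v'^2)/(2a)$ when $a\tau\ge v+v'$, and equals the expression in (4) when $a\tau\le v+v'$. Hence it is at most $S$ exactly when (3) or (4) holds, and the last assertion follows. Convex combinations of the two profiles cover all intermediate distances. ■

Inequality (2) is a rotated second-order cone constraint in $(u,v,v',\tau)$. It is a conic form of the convexity theorem of [1, Theorem 5.4]. Inequality (3) is the stopping condition of [1]. We call a segment *long* if $S\ge V^2/a$, and *short* otherwise. On a long segment, (3) always holds.

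## IV. COORDINATION OF MULTIPLE ROBOTS: MISOCP FORMULATION

Deleting the long segments of a path divides its marked points into *clusters*. Each cluster has a *core*, defined as follows.

- If some exit of the cluster strictly precedes some entry, the core consists of all points from the first exit to the last entry.
- Otherwise the core is a single point. It is the last entry, or the first point of the cluster if there is no entry.

Thus, within a cluster, *no point before the core is an exit and no point after the core is an entry*. A segment between consecutive points of a core is *critical*.

Fix $0<\epsilon\le 1/2$. The model MISOCP$(\epsilon)$ has variables $t_k$ and $v_k$ for each marked point, and we write $\tau_k=t_{k+1}-t_k$. It minimizes $C_{max}$ subject to three sets of constraints.

1) The first set contains the linear scheduling constraints. All times lie in $[0,H]$, and $C_{max}\ge t_{iK_i}$. Each zone $z$, shared by $\mathcal A_i$ and $\mathcal A_j$, has a binary ordering variable $\delta_z$, with
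$$t_i^{exit}\le t_j^{entry}+H(1-\delta_z),\qquad t_j^{exit}\le t_i^{entry}+H\delta_z .$$

2) The second set contains the convex motion constraints. Each segment has its own variable $u$, and $(v_k,v_{k+1},\tau_k)$ satisfies (1) and (2). Each marked point satisfies
$$0\le v_k\le V,\qquad v_k^2\le 2a\min\{s_k,L-s_k\}. \tag{5}$$

3) The third set applies only to critical segments. For such a segment let
$$B=\left\lceil \tfrac12\log_2\frac{V^2}{aS\epsilon}\right\rceil,\qquad h=\frac V{2^B},\qquad w=h\Big(\tfrac12+\sum_{b=0}^{B-1}2^b\xi_b\Big),$$
where the $\xi_b$ are binary. With one more binary variable $\zeta$, we require
$$\begin{aligned}
\zeta=0&\ \Rightarrow\ v^2+v'^2\le 2aS,\\
\zeta=1&\ \Rightarrow\ a\tau\le v+v'\ \text{ and }\ \frac{v+v'}2+\frac{(v-v')^2}{4a\tau}-\frac{a\tau}4\le 2w-\frac{w^2\tau}{S}.
\end{aligned} \tag{6}$$

To write (6) in convex form, recall that if $\xi$ is binary and $x\in[0,X]$, then $y=\xi x$ is equivalent to $0\le y\le X\xi$ and $0\le x-y\le X(1-\xi)$. Applying this $B$ times represents $w\tau$, and $B$ more applications represent $w(w\tau)$. The only remaining nonlinear term in the second line of (6) is $(v-v')^2/(4a\tau)$. It is second-order cone representable, and by (1) it is at most $a\tau/4$. All terms are bounded, so the implications can be written with big-$M$ constants of polynomial bit length.

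The continuous relaxation is therefore a second-order cone program. The model has $O(n+m+\sum B)$ variables and constraints.

## V. ACCURACY OF THE SEGMENT CONSTRAINTS

Put $\lambda=1+\epsilon$, and note that $\epsilon\le 1-\lambda^{-2}\le 2\epsilon$. *Slowing* a motion $x(t)$ means replacing it by $x(t/\lambda)$. This preserves the speed and acceleration bounds, and maps $(v,v',\tau)$ to $(v/\lambda,v'/\lambda,\lambda\tau)$. For a short segment, let $\mathcal F_\epsilon$ be the set of triples with speeds in $[0,V]$ that satisfy (1), (2), and (6) for some values of $\zeta$ and the $\xi_b$.

*Lemma 5.1:* $\mathcal F_\epsilon\subseteq\mathcal F$, and slowing any triple of $\mathcal F$ gives a triple of $\mathcal F_\epsilon$.

*Proof:* We have
$$2w-\frac{w^2\tau}S=\frac S\tau-\frac\tau S\Big(w-\frac S\tau\Big)^2. \tag{7}$$
Hence (6) implies (3) or (4), which proves the inclusion.

Now let $(v,v',\tau)$ be obtained by slowing $(\lambda v,\lambda v',\tau/\lambda)\in\mathcal F$. It lies in $\mathcal F$, so it satisfies (1) and (2). If it satisfies (3), take $\zeta=0$. Otherwise both triples violate (3), and so both satisfy (4). For the slowed triple this gives $a\tau\le v+v'$. For the original triple it gives
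$$\frac{(v+v')\tau}2+\frac{\lambda^2(v-v')^2}{4a}-\frac{a\tau^2}{4\lambda^2}\le S.$$
Dividing by $\tau$, we obtain
$$\frac{v+v'}2+\frac{(v-v')^2}{4a\tau}-\frac{a\tau}4\le \frac S\tau-(1-\lambda^{-2})\frac{a\tau}4\le\frac S\tau-\frac{\epsilon a\tau}4 .$$
The mean speed $S/\tau$ lies in $[0,V]$, so some admissible $w$ is within $h/2$ of it. Since $h^2\le\epsilon aS$, the term subtracted in (7) is at most $\epsilon a\tau/4$. Thus (6) holds with $\zeta=1$. ■

A *mixed integer convex formulation* of a set describes it as a projection of those points of a convex set whose designated coordinates are integers.

*Proposition 5.2:* Suppose $S\le V^2/(4a)$. Let $\mathcal G\subseteq\mathcal F$ contain the slowed copy of every triple of $\mathcal F$ with $\tau\le4S/V$. Then any mixed integer convex formulation of $\mathcal G$ has at least $\frac12\log_2\frac{V^2}{aS\epsilon}-5$ integer variables. In particular, $\mathcal F$ has no such formulation.

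*Proof:* For $\tau\in[2S/V,4S/V]$, put $v=S/\tau+a\tau/4$. Then $a\tau/2\le v\le V$. Braking for time $\tau/2$ and accelerating for time $\tau/2$ shows that $(v,v,\tau)\in\mathcal F$. After slowing, we find that $\mathcal G$ contains the points
$$(f(\tau),f(\tau),\tau),\qquad f(\tau)=\frac S\tau+\frac{a\tau}{4\lambda^2},\qquad \tau\in[\tau_0,2\tau_0],$$
where $\tau_0=2\lambda S/V\le 3S/V$. On the other hand, every $(v,v,\tau)\in\mathcal F$ has $v\le S/\tau+a\tau/4$.

Choose values of $\tau$ in $[\tau_0,2\tau_0]$ with spacing $\Delta=6\tau_0^2\sqrt{\epsilon a/S}$. For two of them, $\tau_1\ne\tau_2$, with mean $\bar\tau$,
$$\begin{aligned}
\frac{f(\tau_1)+f(\tau_2)}2-\frac S{\bar\tau}-\frac{a\bar\tau}4
&=\frac{S(\tau_1-\tau_2)^2}{2\tau_1\tau_2(\tau_1+\tau_2)}-(1-\lambda^{-2})\frac{a\bar\tau}4\\
&\ge\frac{S\Delta^2}{32\tau_0^3}-\epsilon a\tau_0>0.
\end{aligned}$$
So no two chosen points have their midpoint in $\mathcal G$. As in [13], the integer vectors representing them must be distinct modulo 2, since otherwise the midpoint would be represented too. There are more than $\tau_0/\Delta\ge V/(18\sqrt{\epsilon aS})$ chosen points, which gives the bound. For the last assertion, take $\mathcal G=\mathcal F$ and let $\epsilon\to0$. ■

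On a noncritical segment, our model only guarantees a profile covering *at least* the segment length. The next lemma will let us repair such profiles. Define
$$\Theta(v,v',d)=\int_0^d \min\{V^2,\ v^2+2ay,\ v'^2+2a(d-y)\}^{-1/2}\,dy .$$

*Lemma 5.3:* A profile from $v$ to $v'$ covering at least $d$ has duration at least $\Theta(v,v',d)$.

*Proof:* Choose $y^*\in[0,d]$ so that the minimum equals $\min\{V^2,v^2+2ay\}$ before $y^*$ and $\min\{V^2,v'^2+2a(d-y)\}$ after $y^*$. The first expression bounds the squared speed over the first $y^*$ units of distance traveled. The second bounds it over the last $d-y^*$ units, with $d-y$ the distance remaining. These two portions of the motion do not overlap. ■

We do not impose $|v^2-v'^2|\le2aS$. Contrary to Lemma 4.1 of [1], this condition is not convex in general. With $2aS=1$, it holds at $(0,1)$ and $(4/3,5/3)$ but fails at their midpoint.

## VI. FINDING A GLOBAL OPTIMAL SCHEDULE

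*Theorem 6.1 (Global Optimality Result I):* For every instance and every $0<\epsilon\le1/2$, the following hold.

(a) Every feasible solution of MISOCP$(\epsilon)$ yields a schedule with the same order, in which no robot finishes later than in the solution.

(b) If a schedule with completion time at most $H/2$ is slowed by $1+\epsilon$, its times, speeds, and order extend to a feasible solution.

Consequently the optimal value $C_\epsilon$ of the model satisfies
$$C^*\le C_\epsilon\le(1+\epsilon)\,C^*.$$
The same bounds hold with $C^*(\delta)$ when a feasible order $\delta$ is fixed.

*Proof:* For (b), slowing all robots together preserves the zone constraints. Every motion satisfies (1), (2), and (5), and Lemma 5.1 supplies (6).

For (a), fix a robot. We construct a motion that passes each entry no earlier, and each exit no later, than the solution prescribes. Doing so for all robots preserves the first set of constraints.

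Keep the time and speed at every core point. By Lemma 5.1, the critical segments can be crossed exactly as prescribed. The rest of the path consists of stretches $[s_j,s_k]$ of three kinds: between consecutive cores, from the start to the first core, and from the last core to the goal. A stretch of the first kind contains exactly one long segment.

On each stretch consider the *fast motion*, whose squared speed at position $s$ is
$$\min\{V^2,\ v_j^2+2a(s-s_j),\ v_k^2+2a(s_k-s)\}.$$
It obeys the speed and acceleration bounds. Its end speeds are $v_j$ and $v_k$. For the first kind this is because the stretch contains a long segment, and for the other kinds it follows from (5).

Let $\phi(l,l')$ be the time the fast motion takes from $s_l$ to $s_{l'}$. For $j\le l\le k$, we claim that
$$v_l^2\le v_k^2+2a(s_k-s_l)\ \Rightarrow\ \phi(j,l)\le t_l-t_j, \tag{8}$$
$$v_l^2\le v_j^2+2a(s_l-s_j)\ \Rightarrow\ \phi(l,k)\le t_k-t_l. \tag{9}$$
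Under the hypothesis of (8), we have $v_k^2+2a(s_k-s)\ge v_l^2+2a(s_l-s)$, and so $\phi(j,l)\le\Theta(v_j,v_l,s_l-s_j)$. Concatenating the profiles provided by (1) and (2) gives a profile from $v_j$ to $v_l$ of duration $t_l-t_j$ that covers at least $s_l-s_j$. Lemma 5.3 now gives (8). The proof of (9) is symmetric.

1) *Between two cores.* Leave $s_j$ at time $t_j$ and follow the fast motion up to the long segment. After the long segment, follow the fast motion timed to reach $s_k$ at $t_k$. The long segment must then take its fast time plus $t_k-t_j-\phi(j,k)$. This increment is nonnegative by (8) with $l=k$. The crossing is feasible, because (1) and (2) remain true as $\tau$ increases and (3) holds on a long segment.

   The interior marked points before the long segment are not entries. They satisfy the hypothesis of (8), since $2a(s_k-s_l)\ge V^2$, and so they are passed no later than prescribed. Likewise, the interior points after the long segment are not exits, and by (9) they are passed no earlier.

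2) *Before the first core.* Use the fast motion timed to reach $s_k$ at $t_k$. The points before $s_k$ are not exits. By (5) they satisfy the hypothesis of (9), so they are passed no earlier than prescribed. In particular, the departure time is nonnegative.

3) *After the last core.* Use the fast motion leaving $s_j$ at $t_j$. The points after $s_j$ are not entries. By (5) and (8) they are passed no later than prescribed.

This proves (a). The bounds follow because $C^*(\delta)\le H/2$ for every feasible order. ■

*Corollary 6.2 (Global Optimality Result II):* Suppose every segment that begins at an exit and ends at an entry is long. Then the ordering variables are the only binary variables of the model, and its optimal value is exactly $C^*$. For a fixed feasible order, $C^*(\delta)$ is the value of one second-order cone program.

*Proof:* Suppose an exit precedes an entry in some cluster. The last exit strictly before that entry is immediately followed by an entry, and the segment between them is short. This contradicts the hypothesis. Hence there are no critical segments, and part (b) of Theorem 6.1 holds without slowing. ■

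The corollary allows overlapping intervals, and it adds no restriction on speeds. The next example shows what the stopping assumption can cost.

*Example 6.3:* Let all paths have length 1, with $V=a=1$. Divide the path of $\mathcal A_1$ into $2m+1$ segments of length $S=1/(2m+1)$, alternately collision-free and in collision. Each collision segment is shared with its own robot, which has no other zone. Moving $\mathcal A_1$ first and then all the others together gives $C^*\le4$.

If (3) is imposed on the collision-free segments, then $\mathcal A_1$ has $v^2\le2S$ at every marked point, and $v^2\le3S$ everywhere. It needs time at least $\sqrt{(2m+1)/3}$. Thus the optimality and lower bound statements in Theorems 6.7–6.9 of [1] must be read as statements about the restricted problem.

## VII. COORDINATION ON ROADMAPS

On a roadmap, each robot selects one of finitely many listed paths. We use the selection device of [1]. Each robot-path pair receives its own copy of the variables and a binary variable $\chi$, and the variables $\chi$ of each robot sum to 1. A completion time constraint is relaxed by $H(1-\chi)$. A zone constraint between two pairs is relaxed by $H(2-\chi-\chi')$. The sum defining $H$ now runs over all listed paths.

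*Theorem 7.1:* The optimum of this model yields a path selection and a schedule within a factor $1+\epsilon$ of the minimum over all selections and schedules. It is exact if every listed path satisfies the hypothesis of Corollary 6.2.

*Proof:* An unselected pair can satisfy its own constraints by stopping at every marked point, and it constrains no other pair. Apply Theorem 6.1 and Corollary 6.2 to each selection, with the marked points of each path determined by all of its zones. ■

## VIII. COMPLEXITY FOR A FIXED ORDER

We now show that the additional binary variables cannot be avoided. The instances below are specified by their zone intervals, which are the data used by our model and by [1]. We make no claim about realizing them with particular robot shapes.

In both reductions, certain points of a path are designated *inputs* or *outputs*. An *arc* from an output $X$ to an input $Y$ of another robot is a zone made of the interval of length $1/4$ ending at $X$ and the interval of length $1/4$ beginning at $Y$. The robot of $X$ goes first, so the arc imposes exactly $t(X)\le t(Y)$. On each path these intervals will be identical or disjoint, so collision and collision-free segments alternate.

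### A. The Length Threshold Is Sharp

Fix a rational $\kappa\in(0,1/2]$, and put $\sigma=1-\kappa$. A *gate of scale* $\theta\ge1$ is a robot with $V=1$ and $a=1/\theta$, so that $V^2/a=\theta$. It has inputs $o,q$ and outputs $p,r$. The points start, $o,p,q,r$, goal occur in this order, at successive distances
$$\theta,\quad 2\theta,\quad \sigma^2\theta,\quad 2\theta,\quad \theta .$$
Define
$$\alpha=t(p)-t(o)-2\theta,\qquad \beta=t(r)-t(q)-2\theta,\qquad c_\theta=\theta\kappa^2/2 .$$

*Lemma 8.1:* (i) If $t(q)-t(p)\ge2\theta$, then $\alpha+\beta\ge2c_\theta$.

(ii) Suppose $t(o)\ge2\theta$, $t(q)-t(p)\ge2\theta$, $\alpha=c_\theta+\mu$, and $\beta=c_\theta+\nu$. If $|\mu|,|\nu|\le c_\theta$ and $\sigma c_\theta(\mu+\nu)\ge\mu^2+\nu^2$, then the gate can realize these times and finish by $t(r)+2\theta$.

*Proof:* Let $v,v'$ be the speeds at $p,q$. Then $\alpha\ge\theta(1-v)^2/2$, with equality if the robot passes $o$ at full speed and brakes as late as possible. Symmetrically, $\beta\ge\theta(1-v')^2/2$.

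In (i), the segment from $p$ to $q$ has $a\tau\ge2\ge v+v'$. Lemma 3.1 gives $v^2+v'^2\le2\sigma^2$, and hence $v+v'\le2\sigma$. Therefore
$$\alpha+\beta\ge\theta(2-v-v')^2/4\ge\theta\kappa^2.$$

For (ii), take $v=1-\kappa\sqrt{1+\mu/c_\theta}$ and $v'=1-\kappa\sqrt{1+\nu/c_\theta}$. These lie in $[0,1]$ and give the required $\alpha$ and $\beta$. Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$,
$$v^2+v'^2\le2\sigma^2-\kappa\Big(\frac{\sigma(\mu+\nu)}{c_\theta}-\frac{\mu^2+\nu^2}{c_\theta^2}\Big)\le2\sigma^2 .$$
So (3) holds from $p$ to $q$, as do (1) and (2) with $u=1$. The initial and final portions of the path each take less than $2\theta$. ■

*Theorem 8.2:* For every $\eta\in(0,1)$ there is $\rho>0$ such that approximating $C^*(\delta)$ within $1+\rho$, for a given feasible order $\delta$, is NP-hard. This holds even when collision and collision-free segments alternate and every collision-free segment of $\mathcal A_i$ has length at least $(1-\eta)V_i^2/a_i$.

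*Proof:* We reduce from 3SAT. Choose $\kappa$ with $\sigma^2\ge1-\eta$. Put $c=c_1\le1/8$ and $e=c/4$. Choose an integer $\Lambda$ with $\sigma c_\Lambda e\ge2\cdot21^2$, and set $T=50\Lambda$. These constants depend only on $\eta$.

1) *Connections.* For $D\ge2$ we use three kinds of robots with $V=a=1$.

   - A *delay* robot has an input and an output at distance $D$. Joined by arcs to $X$ and $Y$, it imposes $t(Y)\ge t(X)+D$.
   - A *release* robot has an output at distance $D-1/2$ from its start. It imposes $t(Y)\ge D$.
   - A *deadline* robot has an input at distance $D-1/2$ from its goal. It imposes $C_{max}\ge t(X)+D$.

   Their remaining initial and final portions have length 1. Each can meet its inequality with equality by passing its points at full speed, provided $t(X)\ge2$.

   Each gate point will have a nominal time, and its *signal* $z$ is its actual time minus its nominal time. The three kinds of robots let us impose $z(Y)\ge z(X)$, which we describe as $X$ *feeding* $Y$; a lower bound $z(Y)\ge b$; and a *cap* $b$, meaning $z(X)\le b+C_{max}-T$. Every gate input gets the lower bound 0, and every gate output gets the cap 21.

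2) *Gates.* An *adder* is a gate of scale $\Lambda$. Its nominal times at $o,p,q,r$ have successive differences $2\Lambda+c_\Lambda$, $3\Lambda$, and $2\Lambda+c_\Lambda$. If $C_{max}\le T+1$, the bounds on its signals give $t(q)-t(p)\ge2\Lambda$. Lemma 8.1(i) then gives
   $$z(p)+z(r)\ge z(o)+z(q). \tag{10}$$
   By Lemma 8.1(ii), it can realize any signals in $[0,21]$ with $z(p)+z(r)=z(o)+z(q)+e$.

   A *switch* is a gate of scale 1, with nominal differences $2+c$, $\sigma^2$, and $2$, and with cap 0 at $p$. Suppose $C_{max}\le T+\Delta$ with $0\le\Delta\le1$. Then $\alpha\le c+\Delta$, and Lemma 8.1(i) gives
   $$z(q)\ge3\ \Rightarrow\ z(r)\ge z(q)+c-\Delta. \tag{11}$$
   A switch can realize the signals $(c,0,0,0)$ at $(o,p,q,r)$ by moving at full speed. By Lemma 8.1(ii), it can also realize $(0,0,y,y+c)$ for any $y\ge2$.

3) *The instance.* The gates form three layers, and in layer $k$ the nominal time of $o$ is $10k\Lambda$.

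   - Layer 1 has an adder for each variable, with $z(q)\ge10$. Its outputs $p$ and $r$ carry the signals of the variable's two literals.
   - Layer 2 has a switch for each literal, whose input $q$ is fed by that literal. It also has an adder for each clause, whose two inputs are fed by the first two literals of the clause.
   - Layer 3 has an adder for each variable, fed by the outputs $r$ of its two switches, with cap $10+c+2e$ at $r$. It also has an adder for each clause, fed by the output $r$ of the clause's layer 2 adder and by its third literal, with cap $20+4e$ at $r$.

   Every adder in layers 2 and 3 has cap 0 at $p$. The nominal times of each gate span at most $8\Lambda$, so all required values of $D$ are at least 2. The precedence graph is acyclic, so the order is feasible. The only collision-free segments shorter than $V^2/a$ are those from $p$ to $q$, of length $\sigma^2V^2/a$.

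4) *Satisfiable formulas.* Give true literals the signal 0 and false literals the signal $10+e$. In layer 1 use $z(o)=0$ and $z(q)=10$. Give each fed input the signal of the output feeding it, and run each switch in one of the two ways above. At each later adder use $z(p)=0$ and $z(r)=z(o)+z(q)+e$. The layer 3 outputs are $10+c+2e$ for variables, and at most $2(10+e)+2e$ for clauses. All caps are respected, and all robots finish by $T$.

5) *The converse.* Suppose $C_{max}\le T+\Delta$ with $\Delta=c/10$. By (10), the two literal signals of a variable sum to at least 10. If both were at least 3, then (11) and the variable's layer 3 adder would give
   $$10+2c-2\Delta\le10+c+2e+2\Delta,$$
   which is false. So one signal is below 3 and the other exceeds 7. Declare the first literal true. By (10) and the caps, the three signals of each clause sum to at most $20+4e+3\Delta<21$. Hence every clause has a true literal.

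The theorem follows with $\rho=\Delta/T$. ■

For $\eta=0$, Corollary 6.2 reduces the same problem to one second-order cone program.

### B. Hardness of Approximation

An instance of MMSA$_3$ is a conjunction of clauses. Each clause is a disjunction of terms, and each term is a conjunction of unnegated variables. Let $N$ be the number of variable occurrences, and let $k^*\in[1,N]$ be the least number of true variables in a satisfying assignment. Dinur and Safra [14] proved that, for every $\gamma>0$, approximating $k^*$ within $2^{(\log N)^{1-\gamma}}$ is NP-hard.

*Theorem 8.3:* For every $\gamma>0$, approximating $C^*(\delta)$ within $2^{(\log m)^{1-\gamma}}$, for a given feasible order $\delta$, is NP-hard. This holds even when all robots have the same speed and acceleration bounds, and collision and collision-free segments alternate.

*Proof:* Put $d(y)=y+y^2/2$. All robots have $a=1$ and $V=d(N+1)$. Each path extends a distance $V^2$ before its first named point and after its last. Each of these two portions can be covered in time at most $2V$, with any speed at the named point. Let $\ell=1/(4N)$. A *block* contains three kinds of robots.

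- Each term of each clause has a robot with an output $p$, an input $q$ at distance $\ell$ after $p$, and an output $r$ at distance $d(N+1)$ after $q$.
- Each variable has a robot with an input $o$, an output $p$ at distance $d(1)$ after $o$, and an input $q$ at distance $\ell$ after $p$.
- Each clause has a delay robot with an input and an output at distance $V$.

Within each clause, add an arc from $p$ of each term to $q$ of the next term. Join $p$ of the last term to $q$ of the first through the delay robot. Add an arc from $r$ of each term to $q$ of each of its variables. Chain the variable robots by arcs from $p$ of each to $o$ of the next. The point $p$ of the last variable robot is the *end* of the block.

Take $P=\lceil V\rceil$ blocks. From the end of each block, add arcs to the first variable's $o$ and to every term's $q$ in the next block. There are $m=O(N^3)$ zones. We show that
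$$Pk^*\le C^*(\delta)\le12Pk^*. \tag{12}$$

1) *Lower bound.* Say that a term or variable robot *waits* if $t(q)-t(p)\ge1/N$. Its speed is then at most $1/4$ somewhere between $p$ and $q$. Its squared speeds at $p$ and $q$ are thus at most $1/16+2\ell\le1$. Consequently a waiting term has $t(r)\ge t(q)+N+1$, and a waiting variable has $t(p)\ge t(o)+1$.

   Let $T_b$ be the time at the end of block $b$, with $T_0=0$. Summing the arcs around a clause gives $\sum(t(q)-t(p))\ge1$ over its terms, so some term of each clause waits. The variables in the waiting terms of block $b$ form a satisfying set $U$, and each of them has $t(q)\ge T_{b-1}+N+1$.

   If $T_b\le T_{b-1}+N$, then all variables in $U$ wait, and the chain gives $T_b\ge T_{b-1}+|U|$. Otherwise $T_b>T_{b-1}+N$. In both cases $T_b\ge T_{b-1}+k^*$.

2) *Upper bound.* Take an optimal assignment, and select a satisfied term in each clause. Schedule block $b$ relative to the time $t_0=3V+5(b-1)k^*$.

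   A selected term is at rest at $p$ at time $t_0$, and at rest at $q$ at time $t_0+1$. It then accelerates and reaches $r$ by $t_0+N+3$. The other terms move at full speed. They pass $q$ at $t_0$ if they come after the selected term in the clause, and at $t_0+1$ otherwise, so they reach $r$ by $t_0+2$. The delay robot passes its two points at $t_0$ and $t_0+1$. All arcs within clauses are respected.

   Start the variable chain at $t_0+2$, each robot passing $o$ when its predecessor reaches $p$. False variables move at full speed and together take time at most 1. They occur only in unselected terms, so the arcs into their points $q$ are respected. Each true variable passes $o$ at speed $\sqrt3$ and brakes to rest at $p$, which takes less than 2. It passes $q$ at time $t_0+2N+4$.

   The block therefore ends by $t_0+3+2k^*\le t_0+5k^*$, as the next block requires. Since $2N+4\le2V$, all robots finish by $7V+5Pk^*\le12Pk^*$.

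This proves (12), and shows that the order is feasible. Since $m=O(N^3)$, the theorem follows from [14], applied with $\gamma/2$. ■

## IX. CONCLUSION

We have given a convex mixed integer formulation that coordinates double integrator robots within a factor $1+\epsilon$ of the global minimum time in the collision zone model, with no stopping or alternation assumption. It is exact, with no additional binary variables, when every segment from an exit to an entry has length at least $V^2/a$. If that threshold is lowered by a constant factor, even a fixed passing order is NP-hard to schedule. The formulation has polynomial size, but solving it can take exponential time, and we have not evaluated it experimentally.

Two directions for future work stand out. The first is to determine the best polynomial-time approximation ratio for a fixed order. The second is to treat positive minimum speeds, as required for aircraft, where a schedule can no longer be slowed freely.
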